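\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\val}{\mathrm{val}}

\begin{document}
\title{How Tight Can a Computable Converse Be for the Deterministic Interference Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best worst-case ratio that a computable outer bound can guarantee for the injective (El Gamal--Costa) deterministic interference channel (DIC), when the number of users and the alphabets are unrestricted. The classical cut-set bound is within a factor of two of every weighted sum capacity. We prove that no algorithmically generated family of valid bounds guarantees a smaller factor, even if only one transmitter causes interference and it adds a single bit at each other receiver. In particular, generalized cut-set bounds on extended networks, which are tight for all symmetric injective DICs, have the same worst-case ratio as the classical bound. For DICs that need not be injective, and for single-message deterministic relay networks, again of unrestricted size, we show that no computable bound guarantees any constant factor.
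\end{abstract}

\section{Introduction}
The capacity region of the two-user deterministic interference channel (DIC) was found by El Gamal and Costa \cite{elgamal} under an injectivity condition: a receiver that knows its own input can recover the interference. Kiamari and Avestimehr \cite{ka} showed that its converse can be produced by a general recipe. One replicates the users to form an \emph{extended network}, and applies the generalized cut-set (GCS) bound of \cite{gcs} to the result. The recipe also recovers the region of the symmetric three-user DIC \cite{gou}, in which each transmitter sends the same interference signal to all unintended receivers. The symmetric case was later solved for any number of users \cite{ka2}, and replication bounds for MIMO networks were developed in \cite{yuan}. The paper \cite{ka} closes by asking whether the recipe yields the capacity region of the general DIC. Behind this is the broader question of how close to capacity a systematic converse can come.

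In this paper we answer the broader question in the worst case. On injective DICs, the cut-set bound exceeds the weighted sum capacity by a factor of at most two; this follows from a short alignment argument. Our main result is that \emph{no computable converse improves this factor}. For any algorithm that lists valid outer bounds, there is an injective DIC and a choice of weights for which time division is almost optimal, while the algorithm never gets appreciably below the weighted sum of the interference-free rates. This applies to GCS bounds on all extended networks taken together, and to any effective strengthening of them by genies, auxiliary variables or non-Shannon inequalities. Without injectivity, no constant factor can be guaranteed. The same is true for one message in a deterministic relay network, in contrast with linear deterministic networks, where the cut-set bound is exact \cite{adt}. In all these results the number of nodes and the alphabets are part of the input.

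Several capacities have recently been shown to be uncomputable. Wydaeghe \cite{wyd} proves this for Gaussian relay and interference networks, and finds the optimal order of the additive error for relay networks. The introduction of \cite{wyd} also reports additive inapproximability results of Peng for relay and one-sided interference channels, and a deterministic two-user interference channel with a noncomputable sum capacity. By \cite{elgamal}, that channel cannot be injective. Xiao \cite{xiao} proves that quantum capacity is uncomputable by a reduction from the subgroup tests of \cite{bclv,bcv}. We use the same source of hardness and, as in \cite{xiao}, an input letter describes a colored neighborhood of one point of a finite permutation action. These earlier results concern exact values or additive errors. A ratio close to two requires a different converse, since it must extract structure from codes that do only slightly better than time division.

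Our main tool for this purpose is a repetition lemma. Apply one random Boolean function to every letter of a random sequence. The lemma says that, after side information of a bounded number of bits per letter, the resulting bits are compressible only because letters are repeated or nearly known. The bound is independent of the alphabet. Examining all Boolean functions of a letter is the idea of the long code \cite{bgs}, and our proof rests on the polynomial Freiman--Ruzsa theorem \cite{ggmt}.

Section~\ref{sec2} gives the model and the results. Section~\ref{sec3} reviews extended networks and the known theorems that we use. Section~\ref{sec4} treats the injective DIC, and Section~\ref{sec5} treats general DICs and relay networks. Two lemmas are proved in the appendices.

\section{System Model of the $K$-User DIC and Main Results}\label{sec2}
Logarithms are binary and $[n]=\{1,\dots,n\}$. Functions act on sequences letter by letter.

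A $K$-user DIC has finite alphabets, and each output $Y_i$ is a function of the inputs $X_1,\dots,X_K$. Transmitter $i$ has an independent message for receiver $i$, and the average error probability must vanish. The DIC is \emph{injective} if
\begin{equation}
Y_i=f_i(X_i,V_i),\qquad V_i=(V_{ij})_{j\ne i},\qquad V_{ij}=g_{ij}(X_j),
\end{equation}
and $V_i$ is a function of $(X_i,Y_i)$. For $K=2$ this is the model of \cite{elgamal}. The symmetric case is the one in which $g_{ij}$ does not depend on $i$.

For rational weights $\lambda_i\ge0$, let $C_\lambda$ be the maximum of $\sum_i\lambda_iR_i$ over the capacity region. These numbers determine the region. The standard multi-letter formula \cite{ahlswede} is
\begin{equation}\label{multi}
C_\lambda=\sup_n\ \max\ \frac1n\sum_i\lambda_iI(X_i^n;Y_i^n),
\end{equation}
where the maximum is over independent $X_1^n,\dots,X_K^n$. By superadditivity, the supremum is also the limit as $n\to\infty$. For an injective DIC, the single-user cuts give $I(X_i^n;Y_i^n)\le\sum_tH(Y_i[t]\,|\,V_i[t])$. Hence
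\begin{equation}\label{cut}
C_\lambda\le\overline C_\lambda\triangleq\max_{P_1\times\dots\times P_K}\sum_i\lambda_iH(Y_i|V_i).
\end{equation}

\begin{proposition}\label{half}
Every injective DIC satisfies $\overline C_\lambda\le2C_\lambda$ for all $\lambda$.
\end{proposition}

\begin{definition}
A \emph{converse procedure} for a class of channels is an algorithm that, given the function tables of a channel in the class and the weights, prints a finite or infinite list of rational numbers, each at least $C_\lambda$. Its \emph{bound} is the infimum of the list. For a network with one message, $C_\lambda$ is replaced by the capacity.
\end{definition}

No running time or rate of convergence is required. For example, $\overline C_\lambda$ is the bound of a converse procedure.

\begin{theorem}\label{main}
For every converse procedure for injective DICs and every $\epsilon>0$, there are an injective DIC and weights $\lambda$ such that
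\begin{equation}
C_\lambda\le1+\epsilon,\qquad \overline C_\lambda\le2,
\end{equation}
and the bound of the procedure is at least $2-\epsilon$. With users numbered from $0$, the channel can be taken in the form
\begin{equation}\label{star}
Y_0=G(X_0),\qquad Y_i=X_i\oplus g_i(X_0)\quad(i\ge1),
\end{equation}
where $X_i$ and $g_i(X_0)$ are bits.
\end{theorem}

Thus, for $\alpha<2$, no algorithm outputs a number in $[C_\lambda,\alpha C_\lambda]$ for all injective DICs and weights. In particular, there is no effectively given single-letter formula, with computable cardinality bounds, for the capacity regions of all injective DICs.

\begin{theorem}\label{general}
Let $\alpha>0$.
\begin{enumerate}
\item For every converse procedure for all DICs, there are a DIC and weights with $C_\lambda\le2$ on which its bound is at least $\alpha$.
\item For every converse procedure for deterministic networks with one source and one destination, there are an integer $k\ge1$ and a network with one layer of relays and capacity at most $3k$ on which its bound is at least $\alpha k$.
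\end{enumerate}
\end{theorem}

\section{Overview of Extended Networks and Known Tools}\label{sec3}
\subsection{GCS Bounds on Extended Networks}
An extended network \cite{ka} has $k_i$ replicas of user $i$, all running the code of that user on independent messages. Each replica of a receiver hears one replica of every other transmitter. A chain of cuts arranges the replicas in ordered groups, and the GCS bound gives
\begin{equation}\label{ext}
\sum_ik_iR_i\le\E\,\Phi(P_1,\dots,P_K).
\end{equation}
Here $\Phi$ is the sum, over the groups, of the entropy of the outputs of a group given the inputs and outputs of the earlier groups. It is evaluated with independent inputs, of law $P_i$ for each replica of user $i$. The tuple $(P_1,\dots,P_K)$ consists of the input laws at a random time, so its distribution is the same in all these inequalities.

The extended networks and cuts can be enumerated. For finitely many inequalities \eqref{ext}, the largest permitted value of $\sum_i\lambda_iR_i$ can be approximated from above, by discretizing the input laws and solving a linear program. The distributions of $(P_1,\dots,P_K)$ form a weakly compact set and each $\Phi$ is continuous. So these values decrease to the value permitted by the whole family, which is therefore the bound of a converse procedure. It includes the limits of growing extended networks used in \cite{ka}. Theorem~\ref{main} now gives the following.

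\begin{corollary}
For every $\alpha<2$, there are an injective DIC and weights for which the GCS bounds on all extended networks together permit a weighted sum rate larger than $\alpha C_\lambda$.
\end{corollary}

\subsection{Subgroup Tests}
Let $S$ be a finite set, and let $B_r$ be the set of elements of length at most $r$ in the free group on $S$. A \emph{test} consists of $S$, an integer $\ell\ge1$, and a family $\mathcal F$ of subsets of $B_\ell$. Given an action $\sigma$ of the free group on a finite nonempty set, a point $x$ \emph{passes} if
\[
\{w\in B_\ell:\sigma(w)x=x\}\in\mathcal F .
\]
The value $\val$ of the test is the supremum, over finite actions, of the fraction of points that pass.

\begin{fact}[{\cite[Theorems 7.3 and 7.4]{bclv}, \cite{bcv}}]\label{al}
From a Turing machine one can compute a test with $\val=1$ if the machine halts, and $\val<1$ otherwise.
\end{fact}

The tests of \cite{bclv} draw one of finitely many challenges at random. Requiring all challenges of positive probability at once gives the form above, and does not affect whether the value is one.

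\subsection{Additive Combinatorics}
For random vectors $A,B$ in $\F^n$, the Ruzsa distance is $\mathrm d[A;B]=H(A'+B')-\frac12H(A)-\frac12H(B)$, where $A',B'$ are independent copies. A subspace stands for the uniform law on it.

\begin{fact}[{\cite[Theorem 1.8 and Lemma A.2]{ggmt}}]\label{pfr}
(i) For every $A$ there is a subspace $U$ with $\mathrm d[A;U]\le6\,\mathrm d[A;A]$.
(ii) If $A,B$ are jointly distributed and $A_z$ has the law of $A$ given $A+B=z$, then
$\E_z\,\mathrm d[A_z;A_z]\le3I(A;B)+2H(A+B)-H(A)-H(B)$.
\end{fact}

Part (i) is the polynomial Freiman--Ruzsa theorem. Part (ii) is the entropic Balog--Szemer\'edi--Gowers lemma in characteristic two. We have $\mathrm d[A;U]=H(A\bmod U)+\frac12(\dim U-H(A))$ and $H(A)\le H(A\bmod U)+\dim U$. So the subspace in (i) satisfies
\begin{equation}\label{near}
H(A\bmod U)\le12\,\mathrm d[A;A],\qquad\dim U\le H(A)+12\,\mathrm d[A;A].
\end{equation}

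\begin{fact}[{\cite[Theorem 1.2]{lampert}; see also \cite{akz,cm}}]\label{slice}
Let $\beta:U\times U\to U'$ be a bilinear map of finite-dimensional $\F$-spaces that vanishes on a fraction $2^{-\tau}$ of all pairs. There are subspaces $U_1,U_2\subseteq U$ and $U_3\subseteq U'$ such that $\beta(U_1,U_2)\subseteq U_3$ and
\[
\operatorname{codim}U_1+\operatorname{codim}U_2+\dim U_3\le5\tau+4\log(\tau+1)+29 .
\]
\end{fact}

\begin{fact}[{\cite[Theorem 3.3 and Lemma 2.10]{mz}}]\label{kneser}
Let $U\subseteq\F^n$ be a nonzero subspace, and let $U^2$ be the span of the coordinatewise products of pairs of its elements. Then $U^2$ is a direct sum of at least $2\dim U-\dim U^2$ nonzero subspaces with disjoint supports.
\end{fact}

This is Kneser's theorem for codes, applied on the support of $U$.

\section{The Factor Two for the Injective DIC}\label{sec4}
\subsection{Achieving Half of the Cut-Set Bound}
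\begin{proof}[Proof of Proposition~\ref{half}]
We use shifts on a grid, in the manner of asymptotic interference alignment \cite{cj}. Take laws $P_j$ attaining \eqref{cut}, and independent symbols $X_j(s)\sim P_j$ for $s\in\{0,\dots,L\}^K$. In the first phase there is one slot for each such $s$, in which user $j$ sends $X_j(s)$. In the second phase there is one slot for each $s\in\{0,\dots,L-1\}^K$, in which user $j$ sends $X_j(s+e_j)$, where $e_j$ is the $j$th unit vector.

Expand $I(X_i^n;Y_i^n)$ by the chain rule, ordering the symbols $X_i(s)$ by increasing $s_i$. Fix a second-phase slot $s$. For $j\ne i$, the symbol $X_i(s+e_j)$ precedes $X_i(s+e_i)$. By injectivity, it determines $g_{ij}(X_j(s+e_j))$ together with the first-phase output at $s+e_j$. Hence the earlier symbols and $Y_i^n$ determine all the interference in the second-phase slot $s$. Since the symbols are independent, the term of $X_i(s+e_i)$ is at least $I(X_i;Y_i,V_i)=H(Y_i|V_i)$. Therefore $I(X_i^n;Y_i^n)\ge L^KH(Y_i|V_i)$, with $n\le2(L+1)^K$. Use \eqref{multi} and let $L\to\infty$.
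\end{proof}

\subsection{The Repetition Lemma}
By \emph{side information of $N$ bits} about $Z$ we mean a pair $W$ consisting of a finite random seed, independent of everything else, and a function of the seed and $Z$ with at most $2^N$ values.

\begin{lemma}\label{rep}
For every $\eta>0$ and integer $b\ge1$ there is an integer $M$ with the following property. Let $n\ge M$, let $\cZ$ be any finite set, and let $Z=(Z_1,\dots,Z_n)$ be random in $\cZ^n$. There are side information $W$ of $Mn$ bits and a family $\cP=\cP(W)$ of disjoint nonempty subsets of $[n]$, called blocks, such that:
\begin{enumerate}
\item[(i)] The letters $Z_t$, $t\in P$, have a common value $Z_P$ for each block $P$.
\item[(ii)] For every $g:\cZ\to\F$, we have $H\big((g(Z_t))_{t\notin\bigcup\cP}\,\big|\,W\big)\le\eta n$.
\item[(iii)] For an independent, uniformly random map $h:\cZ\to\F^b$, we have
$H\big((h(Z_P))_{P\in\cP}\,\big|\,W,h\big)\ge b\,\E|\cP|-2n$.
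\end{enumerate}
\end{lemma}

The proof is in Appendix~A. The important point is that $M$ does not depend on $\cZ$.

\subsection{The Input Alphabet}
Fix a test. A \emph{pattern of radius $r$} over a data set $\mathcal D$ is a map $p:B_r\to[\,|B_\ell|\,]\times\mathcal D$. Its first component $c_p$ is the \emph{color}. The shift $wp$ is defined by $(wp)(u)=p(uw)$, and $p|_\rho$ denotes the restriction to $B_\rho$.

\begin{definition}
A pattern $p$ of radius $r$ is \emph{valid} if the following hold for every $y\in B_{r-\ell}$:
\begin{enumerate}
\item The set $\Sigma_p(y)=\{w\in B_\ell:c_p(wy)=c_p(y)\}$ belongs to $\mathcal F$.
\item If $w\in\Sigma_p(y)$, then $p(uwy)=p(uy)$ for all $u$ for which both sides are defined.
\end{enumerate}
There is no condition if $r<\ell$.
\end{definition}

If $p$ is valid of radius $r$ and $\rho+|w|\le r$, then $(wp)|_\rho$ is valid.

Fix positive integers $D,m,k$, and put $\rho=m(\ell+1)$. The data are $D$ words of $k$ bits each. The alphabet $\mathcal X$ consists of an idle letter $*$ and all pairs $(a,p)$, where $a\in[D]$ and $p$ is a valid pattern of radius $\rho+m$. Let $J=B_m^D$. For $j=(w_1,\dots,w_D)\in J$, define
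\begin{equation}
G(a,p)=\text{the $a$th data word of }p(1),\qquad Z_j(a,p)=(w_ap)|_\rho ,
\end{equation}
together with $G(*)=0$ and $Z_j(*)=*$. We call $Z_j$ a \emph{view}. Its alphabet $\cZ$ consists of $*$ and the patterns of radius $\rho$. A view contains $p(1)$, at position $w_a^{-1}$.

Let $\pi$ be the law on $J$ under which $w_1,\dots,w_D$ are independent, each being a product of $m$ independent uniform elements of $B_1$. Averages over $j$ always use $\pi$. Averages over maps on $\cZ$ are uniform.

We first show that the views can be highly repetitive when $\val=1$.

\begin{lemma}\label{yes}
Suppose $\val=1$. For all $D,m,k$ there are $n$ and a random $X^n\in\mathcal X^n$ with the following properties. The sequence $G(X^n)$ is uniform on $(\F^k)^n$ and determines $X^n$. No letter is idle, and the indices $a$ are deterministic. For each $j$, there is a fixed partition of $[n]$ into at most $2n/D$ classes, within each of which the letters of $Z_j(X^n)$ are equal.
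\end{lemma}

\begin{proof}
Take an action $\sigma$ on a set $\Gamma$ in which a fraction at most $1/(2|B_{\rho+m}|)$ of the points fail. Let $\Gamma'$ be the set of $x$ such that $\sigma(u)x$ passes for all $u\in B_{\rho+m}$. Then $|\Gamma'|\ge|\Gamma|/2$. Color $\Gamma$ greedily with $|B_\ell|$ colors so that distinct points within distance $\ell$ have distinct colors. Give the points of $\Gamma'$ independent uniform data, and give the other points zero data.

Let $p_x(u)$ be the color and data of $\sigma(u)x$. For $x\in\Gamma'$ the pattern $p_x|_{\rho+m}$ is valid. Use one slot for each $(a,x)\in[D]\times\Gamma'$, with letter $(a,p_x|_{\rho+m})$. The values of $G$ are exactly the data words of $\Gamma'$. The view in slot $(a,x)$ is $p_{\sigma(w_a)x}|_\rho$. Grouping the slots by the point $\sigma(w_a)x$ gives at most $|\Gamma|\le2n/D$ classes.
\end{proof}

When $\val<1$, almost all views are distinct. The following lemma is proved in Appendix~B.

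\begin{lemma}\label{spread}
Suppose $\val<1$. There is $\gamma<1$, depending only on the test, with the following property. Let $A_1,\dots,A_D$ be finite sets of valid patterns of radius $\rho+m$ over any data set. Suppose that $p\mapsto p(1)$ is injective on each $A_a$. Then
\[
\E_j\Big|\bigcup_a\{(w_ap)|_\rho:p\in A_a\}\Big|\ge(1-D\gamma^m)\sum_a|A_a| .
\]
\end{lemma}

We now combine Lemmas~\ref{rep} and~\ref{spread} into an inequality for arbitrary input sequences.

\begin{lemma}\label{no}
Suppose $\val<1$, and fix $D$, $b$ and $\epsilon>0$. There are $m$ and $k\ge D$ such that the following holds for all large $n$ and all random $X^n\in\mathcal X^n$. For each $j$ there are $W_j,\cP_j$ as in Lemma~\ref{rep} for the sequence $Z_j(X^n)$, with $\eta\le1/b$, such that
\begin{equation}\label{blocks}
\tfrac1kH(G(X^n))\le\E_j\E|\cP_j|+\epsilon n .
\end{equation}
Consequently, with $g$ ranging over the maps $\cZ\to\F$,
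\begin{equation}\label{hash}
\tfrac1kH(G(X^n))\le\E_{j,g}H\big(g(Z_j(X^n))\big)+(\epsilon+2/b)n .
\end{equation}
\end{lemma}

\begin{proof}
Choose $m$ with $D\gamma^m\le\epsilon/2$. The \emph{label} of a letter is $*$ or $(a,c_p)$. There is a constant $c_0$, independent of $k$, such that a label can be written with $c_0$ bits and a view with $c_0k$ bits. Put $\eta=\min\{1/b,\ \epsilon/(4c_0|J|)\}$, and take $M$ from Lemma~\ref{rep}. Since $M$ does not depend on $k$, we may now choose $k\ge D$ with $c_0+|J|M\le\epsilon k/4$.

Let $n\ge M$. Apply Lemma~\ref{rep} for each $j$, with independent seeds. Let $\Xi$ consist of all labels, all $W_j$, and, for each $j$, the letters of $Z_j(X^n)$ outside the blocks of $\cP_j$. Applying property (ii) to each bit of a view gives
\begin{equation}\label{cost}
I(X^n;\Xi)\le c_0n+|J|Mn+|J|c_0k\eta n\le\epsilon kn/2 .
\end{equation}

Condition on $\Xi=\xi$, and regard all letters and their parts as functions on the conditional support of $X^n$. Choose one slot for each distinct nonconstant function among the $G(X[t])$, and let $N$ be the set of chosen slots. Then $H(G(X^n)|\Xi=\xi)\le k|N|$.

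The labels are now fixed. Thus for $t\in N$ we can write $X[t]=(a_t,\bar p_t)$, where $\bar p_t$ is a single pattern whose data are functions on the support. It is valid, because the required equalities hold at every point of the support. By the choice of $N$, slots with the same $a_t$ have distinct values $\bar p_t(1)$. Lemma~\ref{spread} therefore shows that, on average over $j$, there are at least $|N|-\epsilon n/2$ distinct functions among the $Z_j(X[t])$, $t\in N$.

Each of these functions is nonconstant, since it contains $G(X[t])$ at a fixed position. Its slot must therefore lie in a block of $\cP_j$. Slots in the same block give the same function, by (i). Hence $|N|\le\E_j|\cP_j|+\epsilon n/2$. Averaging over $\xi$ and adding \eqref{cost} proves \eqref{blocks}.

Finally, for $Z=Z_j(X^n)$, subadditivity and (iii) give
$b\,\E_gH(g(Z))\ge H(h(Z)|h)\ge b\,\E|\cP_j|-2n$.
This proves \eqref{hash}.
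\end{proof}

\subsection{Deriving Theorem~\ref{main}}
We may assume that $\epsilon$ is rational. Fix $D\ge2/\epsilon$. For a test and parameters $m,k$, define a channel $\cN_{m,k}$ as follows. User $0$ has alphabet $\mathcal X$, output $Y_0=G(X_0)$, and weight $1/k$. For each $j\in J$ and each $g:\cZ\to\F$ there is a binary user with
\begin{equation}
Y_{j,g}=X_{j,g}\oplus g(Z_j(X_0)),\qquad\lambda_{j,g}=\pi(j)2^{-|\cZ|}.
\end{equation}
This is an injective DIC of the form \eqref{star}. The weights of the binary users sum to one, so $\overline C_\lambda\le2$. For independent inputs,
\begin{equation}\label{victim}
I(X_{j,g}^n;Y_{j,g}^n)\le n-H\big(g(Z_j(X_0^n))\big),
\end{equation}
with equality when $X_{j,g}^n$ is uniform.

If $\val=1$, Lemma~\ref{yes} gives $C_\lambda\ge2-2/D\ge2-\epsilon$ for \emph{all} $m,k$.

If $\val<1$, choose $m,k$ by Lemma~\ref{no}, with $\epsilon/2$ in place of $\epsilon$ and with $b\ge4/\epsilon$. For large $n$,
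\begin{align*}
\sum_i\lambda_iI(X_i^n;Y_i^n)
&\overset{(a)}{\le}\tfrac1kH(G(X_0^n))+n-\E_{j,g}H\big(g(Z_j(X_0^n))\big)\\
&\overset{(b)}{\le}(1+\epsilon)n,
\end{align*}
where $(a)$ follows from \eqref{victim} and $(b)$ follows from \eqref{hash}. Thus $C_\lambda\le1+\epsilon$ for \emph{some} $m,k$.

Suppose that a converse procedure prints a number below $2-\epsilon$ on each of these channels that has $C_\lambda\le1+\epsilon$. Given a Turing machine, form its test by Fact~\ref{al}. Run the procedure on all $\cN_{m,k}$ in parallel, and stop when a number below $2-\epsilon$ appears. This computation stops exactly when the machine does not halt, which is impossible. This proves Theorem~\ref{main}. \qed

\section{Extension to General DICs and Relay Networks}\label{sec5}
\subsection{General DICs}
Without injectivity, the construction can be placed on top of an arbitrary channel and then iterated. Write $C(\cN)$ for the weighted sum capacity of a DIC $\cN$ with given weights.

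\begin{lemma}\label{step}
From a test, a weighted DIC $\cN$, a rational $\epsilon>0$ and integers $m,k\ge1$, one can compute a weighted DIC $\cN'$ such that:
\begin{enumerate}
\item If $\val=1$, then $C(\cN')\ge C(\cN)+1-3\epsilon$ for all $m,k$.
\item If $\val<1$, then $C(\cN')\le\max\{1,C(\cN)\}+3\epsilon$ for some $m,k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v=C(\cN)$ and $s=\lceil1/\epsilon\rceil$. Grouping $L$ uses of $\cN$ into one and dividing the weights by $L$ preserves $v$. So we may assume that the total weight $\Lambda=\sum_i\lambda_i$ satisfies $\Lambda(3+\log s)\le\epsilon$. Let $\mathcal Y$ contain all output alphabets. Choose positive integers $c,b,D$ with
\[
\Lambda|\mathcal Y|^22^{-c}\log|\mathcal Y|\le\epsilon,\qquad b=c|\mathcal Y|,\qquad D\ge2\Lambda b/\epsilon .
\]
We read an element of $\F^b$ as a map $\mathcal Y\to\F^c$, and call it a \emph{key}.

The channel $\cN'$ has user $0$ as before. It also has one copy of $\cN$ for each $j\in J$ and $h:\cZ\to\F^b$, with weights multiplied by $\pi(j)2^{-b|\cZ|}$. In this copy, receiver $i$ observes $Y_i'=\kappa(Y_i)$ in place of $Y_i$, where $\kappa=h(Z_j(X_0))$.

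\emph{Case $\val=1$.} Let user $0$ follow Lemma~\ref{yes}, and let each copy use inputs that come within $\epsilon$ of $v$ in \eqref{multi}. Independent repetitions give a common length $n$. We have
\[
I(X_i^n;Y_i'^n)\ge I(X_i^n;Y_i^n)-H(\kappa^n)-H(Y_i^n|Y_i'^n,\kappa^n).
\]
Here $H(\kappa^n)\le2bn/D$. On average over $h$, the key in each slot fails to be injective with probability at most $|\mathcal Y|^22^{-c}$. Each of the two losses therefore costs at most $\epsilon n$ in the weighted sum, which proves 1).

\emph{Case $\val<1$.} Choose $m,k$ by Lemma~\ref{no}. Take any independent inputs of large length $n$, and apply that lemma to $X_0^n$. Fix a copy $(j,h)$. Its inputs are independent of $(X_0^n,W_j)$. Let $T_j$ be the union of the blocks of $\cP_j$ of size at most $s$. At most $n/s$ blocks are larger, so
\begin{equation}\label{small}
|T_j|\ge|\cP_j|-\epsilon n .
\end{equation}
Let $\Pi_i$ record which letters of $Y_i^n$ are equal within each small block. This takes at most $n\log s$ bits. Let $\kappa_{\rm out}$ be the keys outside all blocks. Let $O_i$ consist of $Y_i'[T_j]$ and the keys of the large blocks. Given $W_j$, the triple $(Y_i[T_j^c],O_i,\kappa_{\rm out})$ determines $Y_i'^n$. Therefore
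\begin{align*}
I(X_i^n;Y_i'^n)
&\le I(X_i^n;Y_i[T_j^c]\,|\,W_j)+H(\Pi_i|W_j)+H(\kappa_{\rm out}|W_j)
 +I(X_i^n,Y_i^n;O_i\,|\,Y_i[T_j^c],\Pi_i,W_j)\\
&\overset{(a)}{\le}I(X_i^n;Y_i[T_j^c]\,|\,W_j)+n\log s+n+\Delta_{j,h},
\end{align*}
where $\Delta_{j,h}=b\,\E|\cP_j|-H(\text{block keys}\,|\,W_j)$.

Step $(a)$ uses (ii) for each of the $b$ bits of a key, and the following bound on the last term. If the block keys were independent and uniform given $W_j$, the law of $O_i$ would depend on $(X_i^n,Y_i^n)$ only through $\Pi_i$. The last term is at most the expected divergence of the actual law of $O_i$ given $(X_i^n,Y_i^n,W_j)$ from this ideal law. By data processing, that is at most the expected divergence of the block keys from the uniform law, which is $\Delta_{j,h}$.

By (iii), $\E_h\Delta_{j,h}\le2n$. Formula \eqref{multi}, applied to the slots $T_j^c$ for each value of $W_j$, gives
\[
\sum_i\lambda_iI(X_i^n;Y_i[T_j^c]\,|\,W_j)\le v\,(n-\E|T_j|).
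\]
Put $x=\E_j\E|T_j|/n$. The copies together contribute at most $v(1-x)+\epsilon$ per slot. By \eqref{blocks} and \eqref{small}, user $0$ contributes at most $x+2\epsilon$. This proves 2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}, part 1]
Fix an integer $N\ge\alpha$. Start from one noiseless binary link of weight one, and apply Lemma~\ref{step} $N$ times with $\epsilon=1/(3N)$. If $\val=1$, the resulting weighted sum capacity is at least $N$ for all choices of the $N$ pairs $(m,k)$. If $\val<1$, it is at most $2$ for some choice. Suppose that a procedure prints a number below $\alpha$ whenever $C_\lambda\le2$. Running it on all choices in parallel would recognize the machines that do not halt.
\end{proof}

\subsection{Relay Networks}
\begin{proof}[Proof of Theorem~\ref{general}, part 2]
Fix $D\ge2\alpha$. There is one relay for each pair $(j,g)$, with $g:\cZ\to\F$, and one extra relay. The source has a separate noiseless one-bit link to each relay. In each network use, the relays reach the destination through $D$ uses of the following channel. Relay $(j,g)$ sends a bit, and the extra relay sends $a\in[D]$. Let $x$ be the first letter of the form $(a,p)$ for which $g(Z_j(x))$ equals the bit of relay $(j,g)$ for all $(j,g)$. Let $x=*$ if there is none. The destination receives $G(x)$.

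Suppose $\val=1$. Identify a message of $kn$ bits with $G(X^n)$ in Lemma~\ref{yes}. Relay $(j,g)$ needs at most $2n/D$ bits from the source in order to send $g(Z_j(X^n))$. These bits determine the views, which together with $a$ determine $G$. So the destination receives the message. By pipelining, the capacity is at least $kD/2\ge\alpha k$, for all $m,k$.

Suppose $\val<1$. Choose $m$ and $k\ge D$ by Lemma~\ref{no}, with $\epsilon+2/b\le1/D$. A code of length $n'$ defines a sequence $X^n$ of selected letters, where $n=Dn'$. Let $\Theta$ be the set of its idle slots. Given $\Theta$, the sequence $g(Z_j(X^n))$ is a function of the $n'$ bits received by relay $(j,g)$. Applying \eqref{hash} for each value of $\Theta$ gives
\[
H(G(X^n))\le n+k(n'+n/D)\le3kn' .
\]
By Fano's inequality, the capacity is at most $3k$. The parallel search over $m,k$, now for a printed number below $\alpha k$, finishes the proof as before.
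\end{proof}

\section{Conclusion}
Over injective DICs of unrestricted size, two is the best ratio to the weighted sum capacity that a computable converse can guarantee, and the classical cut-set bound attains it. GCS bounds on extended networks therefore do not characterize the general DIC, and no effective enlargement of them does. For general DICs and deterministic relay networks of unrestricted size, no constant ratio can be guaranteed. Our channels have very many users and are nonlinear. We do not determine the best ratio for a fixed number of users or for linear channels. In particular, we leave open whether the capacity region of the non-symmetric three-user injective DIC is computable.

\appendices
\section{Proof of Lemma~\ref{rep}}
Let $L$ be a large integer depending only on $\eta$ and $b$. Put $M=L+1$ and $\theta=(b+1)n/L$, so that $\theta\ge1$. All constants in $O(\cdot)$ are absolute. A \emph{fresh} map is a uniform map $\cZ\to\F$, independent of everything before it.

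\medskip\noindent\textbf{Step 1: Conditioning.}
We begin with a pigeonhole argument of the kind used in correlation rounding \cite{rt}. Take fresh $g_1,g_2,\dots$, and put
\[
W^{(i)}=(g_1,g_1(Z),\dots,g_i,g_i(Z)),\qquad\phi_i=H(g_{i+1}(Z)\,|\,W^{(i)},g_{i+1}).
\]
The numbers $\phi_i$ are nonincreasing and lie in $[0,n]$. Hence some $i\in[L]$ has $\phi_{i-1}-\phi_{i+b}\le\theta$. Fix this $i$, and write $\phi=\phi_i$. By the chain rule, for $e\le b+1$ fresh maps $h_1,\dots,h_e$,
\begin{equation}\label{fresh}
H\big(h_1(Z),\dots,h_e(Z)\,\big|\,W^{(i)},h_1,\dots,h_e\big)\ge e(\phi-\theta).
\end{equation}

\medskip\noindent\textbf{Step 2: A subspace for each map.}
Let $g$ be fresh. Conditionally on $(W^{(i-1)},g_i,g)$, apply Fact~\ref{pfr}(ii) to $A=g(Z)$ and $B=(g+g_i)(Z)$. Any two of $g$, $g+g_i$, $g_i$ are independent and uniform. So the right side averages to $3(\phi_{i-1}-\phi_i)\le3\theta$. Conditioning also on $A+B=g_i(Z)$ amounts to conditioning on $(W^{(i)},g)$. By \eqref{near}, there are subspaces $U_g$, depending on $(W^{(i)},g)$, with
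\begin{equation}\label{each}
H(g(Z)\bmod U_g\,|\,W^{(i)},g)=O(\theta),\qquad\E\dim U_g\le\phi+O(\theta).
\end{equation}

\medskip\noindent\textbf{Step 3: One subspace for all maps.}
Let $g,g'$ be fresh. Reveal the residues of $g(Z)$, $g'(Z)$ and $(g+g')(Z)$ modulo their own subspaces, at a cost of $O(\theta)$. The pair $(g(Z),g'(Z))$ then lies in a known coset of
\[
\{(u,u')\in U_g\times U_{g'}:u+u'\in U_{g+g'}\}.
\]
This space has dimension at most $\dim U_{g+g'}+\dim(U_g\cap U_{g'})$. By \eqref{fresh} and \eqref{each}, we get $\E\dim(U_g\cap U_{g'})\ge\phi-O(\theta)$. Hence $\E\dim\big((U_g+U_{g'})/U_{g'}\big)=O(\theta)$.

Put $W_0=(W^{(i)},g')$ and $U=U_{g'}$. Since $g'$ is only an independent seed, \eqref{fresh} also holds with $W_0$ in place of $W^{(i)}$. We have shown that $H(g(Z)\bmod U\,|\,W_0,g)=O(\theta)$ for a fresh $g$. Any fixed map $g_0$ is the sum of the two uniform maps $g$ and $g+g_0$. Therefore
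\begin{equation}\label{one}
H(g_0(Z)\bmod U\,|\,W_0)=O(\theta)\ \text{ for every }g_0,\qquad\E\dim U\le\phi+O(\theta).
\end{equation}

\medskip\noindent\textbf{Step 4: Products.}
Products of vectors are coordinatewise. Let $2^{-\tau}$ be the fraction of pairs $(u,u')\in U\times U$ with $uu'\in U$. For any $x,x',y\in\F^n$,
\begin{equation}\label{count}
\#\{(u,u')\in U\times U:(x+u)(x'+u')\in y+U\}\le2^{2\dim U-\tau}.
\end{equation}
Indeed, for fixed $u$ the condition is affine in $u'$. Replacing it by its homogeneous part, $(x+u)u'\in U$, cannot reduce the count. The same argument in $u$ then removes $x$.

For fresh $g,g''$ we have $(gg'')(Z)=g(Z)g''(Z)$. Reveal the residues of these three vectors modulo $U$. From \eqref{fresh}, \eqref{one} and \eqref{count},
\[
2(\phi-\theta)\le O(\theta)+2\,\E\dim U-\E\tau .
\]
Thus $\E\tau=O(\theta)$.

\medskip\noindent\textbf{Step 5: Blocks.}
Apply Fact~\ref{slice} to $\beta(u,u')=uu'\bmod U$, and let $s=O(\tau+1)$ be the bound there. Put $U_0=U_1\cap U_2$. Since $uu=u$, we have $U_0\subseteq U_0^2$. Also
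\[
\dim(U/U_0)\le s,\qquad\dim U_0^2\le\dim U+s,\qquad\dim(U_0^2/U_0)\le s .
\]
By Fact~\ref{kneser}, $U_0^2$ splits into at least $\dim U_0^2-2s$ summands with disjoint supports. (If $U_0=0$, take no summands.) The summands of dimension at least two have total dimension at most $4s$. Each remaining summand is spanned by the indicator of a set. Let $\cP_0$ be the family of these disjoint sets, and let $\cA$ be the span of their indicators. Then $|\cP_0|\le\dim U+s$ and $\dim((U+\cA)/\cA)\le5s$. So \eqref{one} gives
\begin{equation}\label{alg}
H(g_0(Z)\bmod\cA\,|\,W_0)=O(\theta)\ \text{ for every }g_0,\qquad\E|\cP_0|\le\phi+O(\theta).
\end{equation}
A residue modulo $\cA$ determines every coordinate outside the blocks, and the sum of any two coordinates in the same block.

\medskip\noindent\textbf{Step 6: Equality within blocks.}
Call a block of $\cP_0$ \emph{bad} if the letters of $Z$ in it are not all equal. Let $N$ be the number of bad blocks. For fresh $g,g''$, the pair $(g(Z),g''(Z))$ is determined by the following:
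\begin{enumerate}
\item the residues of $g(Z)$, $g''(Z)$ and $(gg'')(Z)$ modulo $\cA$;
\item one bit of $g(Z)$ in each block;
\item one bit of $g''(Z)$ in each block on which $g(Z)$ is constant.
\end{enumerate}
Indeed, if $g(Z_t)=1$ and $g(Z_{t'})=0$ in one block, then $g''(Z_t)=(gg'')(Z_t)+(gg'')(Z_{t'})$ is already known. On a bad block, $g(Z)$ is nonconstant with probability at least $1/2$. Hence
\[
2(\phi-\theta)\le O(\theta)+2\,\E|\cP_0|-\tfrac12\E N ,
\]
and $\E N=O(\theta)$.

\medskip\noindent\textbf{Step 7: Conclusion.}
Let $W$ consist of $W_0$ and the list of bad blocks. This is side information of $(L+1)n$ bits. Let $\cP$ be the blocks that are not bad, so that (i) holds. By \eqref{alg}, the entropy in (ii) is at most $O(\theta)+\E N=O(\theta)$.

For (iii), consider the values of $h(Z)$ at the first slot of each block of $\cP_0$. Together with $b$ residues they determine $h(Z)$. By \eqref{fresh} and \eqref{alg}, their entropy given $(W_0,h)$ is at least $b\,\E|\cP_0|-O(b\theta)$. Conditioning on the list of bad blocks lowers it by at most $n$. Deleting those blocks lowers it by at most $b\,\E N$. What remains is at least $b\,\E|\cP|-n-O(b\theta)$. Taking $L$ large proves (ii) and (iii). \qed

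\section{Proof of Lemma~\ref{spread}}
Choose $\delta\in(0,1)$ with $(\ell|B_\ell|+2)\delta<1-\val$. For a finite set $T$ of valid patterns of radius $r+\ell+1$, where $r\ge0$, put
\[
T_s=\{(sp)|_{r+\ell}:p\in T\}\quad(s\in B_1),\qquad I=\bigcap_{s\in B_1}T_s .
\]

\medskip\noindent\textbf{Step 1: The set $I$ has at most $(1-\delta)|T|$ distinct restrictions to $B_r$.}
Suppose otherwise. We construct an action on $T$ that passes too often.

For each $s\in B_1$ choose a map $\psi_s:I\to T$ with $(s\psi_s(q))|_{r+\ell}=q$. It is injective, and its image misses fewer than $\delta|T|$ points. For $s\in S$, extend $\psi_s(q)\mapsto\psi_1(q)$ to a permutation $\sigma(s)$ of $T$. If $p\in\psi_s(I)$, then $\sigma(s)p$ agrees with $sp$ on $B_{r+\ell}$. If $p\in\psi_1(I)$, then $\sigma(s)^{-1}p$ agrees with $s^{-1}p$ on $B_{r+\ell-1}$.

Let $w\in B_\ell$. By induction on its length, $\sigma(w)p$ agrees with $wp$ on $B_{r+\ell-|w|}$ for all but at most $|w|\delta|T|$ points $p$. Moreover, $I\subseteq T_1$, so $T$ has more than $(1-\delta)|T|$ distinct restrictions to $B_r$. Hence fewer than $2\delta|T|$ points share their restriction with another point.

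Outside these exceptions, which form a fraction at most $(\ell|B_\ell|+2)\delta$ of $T$, consider a point $p$ and a word $w\in B_\ell$. If $w\in\Sigma_p(1)$, validity gives $(wp)|_r=p|_r$, and so $\sigma(w)p=p$. If $w\notin\Sigma_p(1)$, then $\sigma(w)p$ and $p$ have different colors at $1$. Thus the words of $B_\ell$ that fix $p$ form the set $\Sigma_p(1)\in\mathcal F$, and $p$ passes. This contradicts the choice of $\delta$.

\medskip\noindent\textbf{Step 2: Random shifts.}
We use an induction in the style of Lov\'asz and Simonovits \cite{ls}. Put $d=|B_1|$ and $\gamma=1-\delta^2/(8d)$. Let $A$ be one of the sets $A_a$. For $0\le i\le m$, let $w$ be a product of $i$ independent uniform elements of $B_1$. For a finite set $T$ of patterns of radius $i(\ell+1)$, we claim that
\begin{equation}\label{walk}
\nu_i(T)\triangleq\E\,\#\{p\in A:(wp)|_{i(\ell+1)}\in T\}\le\gamma^i\sqrt{|A||T|}.
\end{equation}
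For $i=0$ the count is at most $\min\{|A|,|T|\}$, because the values $p(1)$ are distinct.

For the inductive step, let $r=i(\ell+1)$ and let $T$ have radius $r+\ell+1$. We may assume that $T$ is nonempty and consists of valid patterns. Write the next product as $s^{-1}w$, with $s$ uniform in $B_1$. If $(s^{-1}wp)|_{r+\ell+1}\in T$, then $(wp)|_{r+\ell}\in T_s$. For $e\in[d]$, let $Q_e$ be the set of restrictions to $B_r$ of the patterns that lie in at least $e$ of the sets $T_s$. Put $x_e=|Q_e|/|T|$. Then $\sum_ex_e\le d$, and $x_d\le1-\delta$ by Step~1. Hence
\[
\nu_{i+1}(T)\le\frac1d\sum_e\nu_i(Q_e)
\overset{(a)}{\le}\gamma^i\sqrt{|A||T|}\cdot\frac1d\sum_e\sqrt{x_e}
\overset{(b)}{\le}\gamma^{i+1}\sqrt{|A||T|},
\]
where $(a)$ is the induction hypothesis. Step $(b)$ follows from the identity $2\sqrt x=1+x-(1-\sqrt x)^2$ and from $1-\sqrt{x_d}\ge\delta/2$.

\medskip\noindent\textbf{Step 3: The union.}
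Let $N=\sum_a|A_a|$ and $F_a=\{(w_ap)|_\rho:p\in A_a\}$. A view contains $p(1)$ at position $w_a^{-1}$, so $|F_a|=|A_a|$. Condition on $w_1,\dots,w_{a-1}$, and apply \eqref{walk} with $i=m$ and $T=F_1\cup\dots\cup F_{a-1}$. It gives $\E|F_a\cap T|\le\gamma^mN$. Summing over $a$ yields $\E|\bigcup_aF_a|\ge N-D\gamma^mN$. \qed

\end{document}
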